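\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\qed}{\hfill$\square$\par\medskip}

\begin{document}

\title{Cold-Start Prediction Intervals for Dynamic Tensor Recommender Systems and the Prouhet--Tarry--Escott Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
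\maketitle

\begin{abstract}
A dynamic tensor recommender system forecasts a new item by borrowing from $n$ old items of the same subgroup. We determine, up to a logarithmic factor, how accurately each endpoint of its prediction interval can attain a prescribed tail probability given the training data. The item factors and the errors are independent and identically distributed with bounded second moments, the error density is bounded, and records have a fixed length. For a shared design and a known error law, the minimax error is $n^{-1/(2m)}$, where $m$ is the least number of observed design vectors that sum to the future design vector with signs $\pm1$. For polynomial trends of degree $\kappa\ge1$ on a sufficiently long regular grid and an unknown error law, it is $n^{-1/(4P_\kappa)}$, where $P_\kappa$ is the least size of a Prouhet--Tarry--Escott solution with distinct entries. Quadratic trends give $n^{-1/12}$. With a shared design and a generic forecast time, uniformly consistent calibration is impossible. With item-specific random times and a known error law, the exponent is a step function of the horizon, which we identify away from its jumps. Up to logarithmic factors, the lower bounds persist among strongly log-concave laws arbitrarily close to the normal.

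\vskip 0.1in
\noindent{\bf Keywords}: Cold start, Deconvolution, Dynamic recommender systems, Minimax lower bound, Prediction interval
\end{abstract}

\section{Introduction}

A store that introduces a product has to stock it before any sales are observed, and for this it needs an upper and a lower bound on future demand. The dynamic tensor recommender system (DTRS) of \cite{Zhang2020} addresses this task. It equips the multilayer factorization of \cite{Bi2018} with spline trends, handles new items through their subgroups, allows irregular time points, and reports pointwise prediction intervals.

However, a new item poses two difficulties for such an interval. First, its latent factor is unknown, so that the interval must reflect the spread of the factors in the subgroup. The variance formula of the DTRS has no term for this spread, although one could be added. Second, a normal quantile is appropriate only under a distributional assumption. Without one, the law of a future observation has to be learned from noisy records taken at other times. We ask how well any method can do this.

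Related questions arise in random coefficient regression. \cite{BeranHall1992} and \cite{Beran1995} obtain consistent estimators of the coefficient law and asymptotically correct prediction regions, and \cite{Gaillac2022} give minimax rates for the coefficient density. For repeated measurements and short panels, \cite{LiVuong1998} and \cite{Arellano2012} recover the latent law when characteristic functions do not vanish, a condition weakened by \cite{Evdokimov2012}. Rates for deconvolution and its linear functionals are known when the decay of the error characteristic function is prescribed \citep[e.g.,][]{Carroll1988,Fan1991,Butucea2009}. Conformal methods control coverage given the training data \citep[e.g.,][]{Bian2023}, but use observations with the same law as the one to be predicted. A recent preprint \citep{ColdStart2026} studies minimax prediction risk for cold-start problems with sparse low-rank histories. To our knowledge, no minimax rate has been obtained for calibrating a forecast when the error characteristic function may have arbitrary zeros.

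In this article, we show that this rate is decided by the arithmetic of the time points. For example, every quadratic $f$ satisfies
\begin{equation}\label{seven}
f(7)=f(1)-f(2)-f(3)+f(5)+f(6),
\end{equation}
and no such identity with coefficients $\pm1$ has fewer than five terms on the right. As a consequence, the minimax error for a one-step forecast from a regular record of fixed length at least seven is $n^{-1/10}$ if the error law is known and $n^{-1/12}$ if it is not, up to a logarithmic factor.

The article has two contributions, both for independent and identically distributed factors and errors. First, we find the minimax exponent for every fixed design shared by the items, when the error law is known, and for every such design with an intercept, when it is unknown. On long regular grids, finding the exponent for polynomial trends is equivalent to the Prouhet--Tarry--Escott problem with distinct entries \citep{Borwein1994}. That problem has appeared before in sequence reconstruction \citep{Krasikov1997}. At a generic forecast time, the worst-case error does not tend to zero.

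Second, we treat polynomial trends observed at random times that differ between items. With a known error law and enough observations per item, a polynomial rate returns. Its exponent decreases with the horizon like the reciprocal of a Chebyshev polynomial. Records of length $n^{o(1)}$ cannot improve this exponent, however their times are chosen.

Section 2 states the problem, and Section 3 constructs the estimators. Section 4 gives the rates, Section 5 specializes them to polynomial trends, and Section 6 discusses their limits. All proofs are in the Supplementary Material that follows.

\section{Notation and Background}

Bold letters denote vectors, blackboard capitals denote sets, and $\ii=\sqrt{-1}$. The positive constants $c$ and $C$ do not depend on $n$ or on the unknown laws. The model of \cite{Zhang2020} is
$$
y_{i_1\cdots i_d}(t)=\sum_{j=1}^r h_j(t)p^1_{i_1j}\cdots p^d_{i_dj}+g(t)q^1_{i_1}\cdots q^d_{i_d}+\varepsilon_{i_1\cdots i_d}(t),
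$$
with trends $h_j$ and $g$, individual factors $p^k_{i_kj}$ and subgroup factors $q^k_{i_k}$. Let the last mode index items, and consider $n$ old items and one new item from a single subgroup. We reveal the trends, the subgroup factors and the individual factors of the other modes. Lower bounds proved with this information remain valid without it.

After the subgroup term is subtracted, the old records and the future observation are
\begin{equation}\label{model}
y_{il}=\bp_i^\top\bz_{il}+\varepsilon_{il}\quad(i\le n,\ l\le T),\qquad
y_*=\bp_*^\top\bz_0+\varepsilon_*.
\end{equation}
Here $\bp_i,\bp_*\in\bbR^r$ are item factors. The design vector of a given user, context and time has components $h_j(t)p^1_{i_1j}\cdots p^{d-1}_{i_{d-1}j}$, and $\bz_0\neq\mathbf{0}$ is fixed. We assume the following throughout.

\begin{itemize}
\item[(A1)] The item factors have a common law $G$ and the errors have a common law $F$. They are all independent of each other and of the designs.
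\item[(A2)] $E\|\bp_i\|^2\le 2r$, and $F$ has mean zero, variance at most 2 and a density bounded by 1.
\end{itemize}

Let $\bbM$ be the set of pairs $(G,F)$ satisfying (A2). For $0<\delta<1$, let $\bbM_\delta\subset\bbM$ consist of the pairs in which each law has a density of the form $e^{v}$ times the standard normal density, with $v$, its gradient and its Hessian bounded in norm by $\delta$. These laws are strongly log-concave.

Write $Q$ for the distribution function of $y_*$, and fix $0<\gamma<1$. A prediction bound $\hat u$ is a possibly randomized function of the old records and their designs. Its coverage given the training data is $Q(\hat u)$. The minimax calibration error is
$$
R_n(\bbM)=\inf_{\hat u}\sup_{(G,F)\in\bbM}E|Q(\hat u)-\gamma|.
$$
We write $R_n^\circ(\bbM)$ when $\hat u$ may also depend on $F$, so that $R_n^\circ\le R_n$. The same definitions apply to $\bbM_\delta$. An equal-tailed interval of level $1-\alpha$, which is the kind the DTRS reports, consists of two such bounds with $\gamma=\alpha/2$ and $1-\alpha/2$. Coverage averaged over the training data would be too weak a criterion by itself, since a random choice of $\hat u=\pm\infty$ makes it exact.

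We speak of \emph{polynomial trends} if $\bz_{il}=\bz(t_{il})$ and $\bz_0=\bz(t_0)$, where the components of $\bz(t)$ form a basis of the polynomials of degree at most $\kappa$, for some $\kappa\ge1$. This describes one user and context with nonzero factors, when the $h_j$ form a basis of the splines without interior knots.

\section{The Proposed Method}

\subsection{General Methodology}

Suppose first that the design is \emph{shared}, meaning that $\bz_{il}=\bz_l$ for fixed vectors $\bz_1,\ldots,\bz_T$. For $\bsig\in\{-1,0,1\}^T$, let the size $|\bsig|$ be the number of nonzero entries. We call $\bsig$ a \emph{representation} if $\sum_l\sigma_l\bz_l=\bz_0$, and a \emph{null relation} if $\bsig\ne\mathbf{0}$ and $\sum_l\sigma_l\bz_l=\mathbf{0}$. With $\min\emptyset=\infty$, define
\begin{align*}
m&=\min\{|\bsig|:\bsig\text{ is a representation}\},\\
\ell&=\min\{|\bsig|:\bsig\text{ is a null relation, or a representation with }|\bsig|>m\}.
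\end{align*}

Let $\varphi$ and $\psi$ be the characteristic functions of $\varepsilon_*$ and $y_*$. Since $|\psi|\le|\varphi|$, a frequency $\omega$ matters only if $|\varphi(\omega)|$ is not small. A weighted sum of observations is damped by $\prod_l\varphi(\omega\xi_l)$, and for general weights $\xi_l$ this product may vanish at exactly such a frequency. For weights in $\{-1,0,1\}$, its modulus is a power of $|\varphi(\omega)|$. This is the reason for using representations in place of least squares weights.

\subsection{Estimation of the Characteristic Function}

Assume that $F$ is known. For each item, choose weights $\bxi_i$ with $\sum_l\xi_{il}\bz_{il}=\bz_0$, using only its design and auxiliary randomness. Put $X_i=\sum_l\xi_{il}y_{il}$ and $w_i(\omega)=\prod_l\varphi(\omega\xi_{il})$. An item may be discarded by setting $w_i=0$. Following the weighting of \cite{DelaigleMeister2008}, let
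\begin{equation}\label{known}
\hat\psi(\omega)=\varphi(\omega)\,\frac{\sum_i\overline{w_i(\omega)}\,e^{\ii\omega X_i}}{1+\sum_i|w_i(\omega)|^2}.
\end{equation}
For a shared design, every $\bxi_i$ is a representation of size $m$. For random times, the weights are random perturbations of a sign vector, specified in Section S3.

When $F$ is unknown, we assume a shared design with an \emph{intercept}: some vector $\mathbf{c}$ satisfies $\mathbf{c}^\top\bz_l=1$ for $l=0,\ldots,T$. Polynomial trends have this property. The entries of a representation then sum to one, and those of a null relation sum to zero. In particular, a finite $m$ is odd. With $\varrho=|\varphi(\omega)|$,
\begin{equation}\label{observable}
E\exp\Big(\ii\omega\sum_l\sigma_ly_{il}\Big)=
\begin{cases}
\psi(\omega)\varrho^{|\bsig|-1}&\text{for a representation},\\
\varrho^{|\bsig|}&\text{for a null relation}.
\end{cases}
\end{equation}
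The second line extends the use of differences of replicates in \cite{DHM2008}. If $m=1$, we estimate $\psi$ directly. Otherwise, we take two vectors attaining $m$ and $\ell$ and compute the two sample versions of (\ref{observable}). At each $\omega$, we choose $(\hat\psi,\hat\varrho)$ with $|\hat\psi|\le\hat\varrho\le1$ to minimize the larger of the two discrepancies, breaking ties lexicographically.

\subsection{Implementation}

The prediction bound is obtained in three steps.
\begin{itemize}
\item[1.] Compute $\hat\psi(\omega)$ for $1/n\le\omega\le n$, and set $\hat\psi(\omega)=1$ for $0<\omega<1/n$.
\item[2.] Form
$$
\hat Q(x)=\frac12-\frac1\pi\int_0^n\Big(1-\frac\omega n\Big)\,\mathrm{Im}\{e^{-\ii\omega x}\hat\psi(\omega)\}\,\frac{d\omega}{\omega}.
$$
\item[3.] Return the first rational $\hat u$, in a fixed enumeration, at which $|\hat Q-\gamma|$ is within $1/n$ of its infimum.
\end{itemize}
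For polynomial trends, the weights can be chosen from the time points alone, without knowing the $h_j$ or the individual factors of the other modes.

\section{Theoretical Properties}

To state the rates compactly, we say that $R_n$ has \emph{index} $k\in\{1,2,\ldots,\infty\}$ if, for every $0<\delta<1$ and all large $n$,
\begin{equation}\label{index}
c\,n^{-1/(2k)}\le R_n(\bbM)\le C\,n^{-1/(2k)}\log n,\qquad
R_n(\bbM_\delta)\ge c\,n^{-1/(2k)}(\log n)^{-5/2}.
\end{equation}
The same term is used for $R_n^\circ$. The constants may depend on the design, $\gamma$ and $\delta$. For $k=\infty$, we read $n^{-1/(2k)}=1$. Thus an infinite index excludes uniform consistency over $\bbM$, and excludes every polynomial rate over $\bbM_\delta$.

\begin{theorem}\label{thm1}
For every shared design, $R_n^\circ$ has index $m$.
\end{theorem}

Theorem \ref{thm1} shows that the exponent is attained by using only $m$ observations of each item. When $m=\infty$, the proof produces two models with the same error law and exactly the same law of the records, but with different $\gamma$-quantiles of $y_*$. This can occur even when the design has full rank.

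\begin{theorem}\label{thm2}
For every shared design with an intercept, $R_n$ has index $1$ if $m=1$, and index $\max(m,\ell)$ otherwise.
\end{theorem}

Hence ignorance of the error law changes the exponent exactly when $1<m<\ell$.

We next allow each item its own times in $[0,1]$, and take $t_0>1$. Let $m_*=m_*(t_0)$ be the least $k$ for which there are signs $\sigma_l=\pm1$ and points $s_l\in[0,1]$, not necessarily distinct, such that
\begin{equation}\label{real}
f(t_0)=\sum_{l=1}^k\sigma_lf(s_l)\quad\text{for all polynomials $f$ of degree at most $\kappa$}.
\end{equation}
Let $\mathcal{T}_\kappa$ be the Chebyshev polynomial of the first kind.

\begin{proposition}\label{prop}
The function $m_*$ is nondecreasing and takes odd values. For a constant $C_\kappa$ depending only on $\kappa$,
$$
\max\{2\kappa+1,\ \mathcal{T}_\kappa(2t_0-1)\}\le m_*(t_0)\le\mathcal{T}_\kappa(2t_0-1)+C_\kappa .
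$$
Moreover, $m_*(t_0)=2\kappa+1$ when $t_0$ is sufficiently close to $1$.
\end{proposition}

\begin{theorem}\label{thm3}
Suppose that the trends are polynomial, $T$ is fixed, and the $t_{il}$ are independent draws from a density on $[0,1]$ that is bounded away from zero. If $T<m_*$, then $R_n^\circ$ has index $\infty$. If $T\ge m_*$ and $m_*(\cdot)$ has no jump at $t_0$, then $R_n^\circ$ has index $m_*$.
\end{theorem}

Only finitely many forecast times in any bounded interval are excluded. With probability one, no item in Theorem \ref{thm3} has a representation. The rate is attained by pooling items whose times are close to a solution of (\ref{real}). The last theorem lets the record length grow.

\begin{theorem}\label{thm4}
Suppose that the trends are polynomial, $T\le n$, and the $t_{il}\in[0,1]$ are arbitrary fixed or random times. For all $n\ge n_0$,
$$
R_n^\circ(\bbM_\delta)\ge c\,n^{-1/(2m_*)}(T\log n)^{-5/2},
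$$
where $c$ and $n_0$ depend neither on $T$ nor on the times $t_{il}$.
\end{theorem}

It is instructive to compare these bounds with exactly normal errors. If $F=N(0,1)$ and a shared design admits weights with $\|\bxi\|\le1$, then $X_i$ plus an independent $N(0,1-\|\bxi\|^2)$ variable has distribution $Q$. A sample quantile then has error $O(n^{-1/2})$. When $m>1$, Theorem \ref{thm1} shows that this rate does not extend to any neighborhood $\bbM_\delta$.

\section{Examples for Regular and Irregular Time Points}

Let $P_\kappa$ be the least $P$ for which two disjoint sets of $P$ integers have equal sums of $j$th powers for $j=1,\ldots,\kappa$. Let $D_\kappa$ be the diameter of the union of one such minimal pair. The classical bounds are $\kappa+1\le P_\kappa\le\kappa(\kappa+1)/2+1$. The lower one is attained for $\kappa=1,2,3$, the degrees suggested for the DTRS, by
$$
\{0,3\},\{1,2\};\qquad \{0,4,5\},\{1,2,6\};\qquad \{0,4,7,11\},\{1,2,9,10\}.
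$$

\begin{corollary}\label{cor1}
Suppose that polynomial trends are observed at the shared times $1,\ldots,T$, and that $t_0=T+H$ for a positive integer $H$. If $T>HD_\kappa$, then $R_n^\circ$ has index $2P_\kappa-1$ and $R_n$ has index $2P_\kappa$.
\end{corollary}

For an unknown error law, linear, quadratic and cubic trends therefore have the rates $n^{-1/8}$, $n^{-1/12}$ and $n^{-1/16}$. The quadratic case covers 120 complete months of history and every horizon up to 12 months, which is the calendar of the marketing study in \cite{Zhang2020}. In general, the exponent equals $1/(4\kappa+4)$ if and only if $P_\kappa=\kappa+1$. To our knowledge, it is open whether this equality holds in every degree.

Table \ref{tab} gives the full answer for a one-step quadratic forecast. Three noiseless observations determine a quadratic, but calibration needs six observations if $F$ is known and seven if it is not.

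\begin{table}[ht]
\centering
\caption{Minimax calibration error over $\bbM$, up to a factor $\log n$, for quadratic trends at times $1,\ldots,T$ and $t_0=T+1$.}\label{tab}
\vspace{2mm}
\begin{tabular}{lccc}\hline\hline
Error law & $T\le5$ & $T=6$ & $T\ge7$\\ \hline
Known & does not vanish & $n^{-1/10}$ & $n^{-1/10}$\\
Unknown & does not vanish & does not vanish & $n^{-1/12}$\\ \hline
\end{tabular}
\end{table}

The gap widens with the degree. A one-step representation yields the polynomial $1-\sum_l\sigma_lx^{T+1-l}$, which has a zero of order at least $\kappa+1$ at 1. \cite{BEK1999} proved that a polynomial of degree at most $T$, with constant term 1 and all coefficients in $[-1,1]$, has a zero of order $O(\sqrt T)$ there. Uniformly consistent calibration thus requires $T\ge c\kappa^2$ for an absolute constant $c$.

\begin{corollary}\label{cor2}
Fix a shared design. Suppose that some component of $\bz_0$ is a nonconstant analytic function of the forecast time on a compact interval. Then $R_n^\circ$ and $R_n$ have index $\infty$ at all but finitely many forecast times in that interval.
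\end{corollary}

In the simulations of \cite{Zhang2020}, the training and forecast times are drawn from a uniform distribution and are shared by the items. With independent errors, Corollary \ref{cor2} applies to almost every such draw. This is so even if each old item is observed for every user and context at every training time.

For item-specific random times, linear trends have $m_*=2\lceil t_0\rceil-1$. With $T\ge5$ and a known error law, Theorem \ref{thm3} gives the rate $n^{-1/6}$ for $1<t_0<2$ and $n^{-1/10}$ for $2<t_0<3$.

\section{Discussion}

We have found the minimax exponent for calibrating the endpoints of a cold-start forecast interval from records of fixed length. It counts the terms of the shortest relevant identity with coefficients $\pm1$. Designs with nearly the same least squares variance can therefore have different exponents.

The results have several limits. They concern the worst case, the least favorable error law generally changes with $n$, and the constants in the lower bounds may be small for long records. They control each tail separately, and do not address intervals that trade error in one tail against error in the other. The lower bounds extend to any larger model that allows intra-cluster correlation, whereas the upper bounds use independent errors. We have not determined the exact logarithmic factor, the sharp dependence on $T$, or the rate for item-specific times when $F$ is unknown.

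\section*{Supplementary Material}

\subsection*{S1. Lower bounds in Theorems \ref{thm1}--\ref{thm4}}

Oscillating perturbations of the latent law are standard in deconvolution \citep{Carroll1988,Fan1991}. Here the error law is perturbed at the same frequency, so that the two oscillations can cancel. We condition on the designs, whose vectors have bounded norm.

Take $k=m$ for Theorem \ref{thm1} and $k=m_*$ for Theorems \ref{thm3} and \ref{thm4}, except that $k=\infty$ in Theorem \ref{thm3} when $T<m_*$. Since $R_n\ge R_n^\circ$, Theorem \ref{thm2} needs a separate argument only when $3\le m<\ell$. In that case take $k=\ell$.

For $s\in\{-1,0,1\}$ and the design of one item, put $\bv_{s,\bsig}=s\bz_0-\sum_l\sigma_l\bz_l$. For a shared design, choose $0<b\le\|\bz_0\|$ so that every nonzero $\bv_{s,\bsig}$ has norm at least $b$. For Theorems \ref{thm3} and \ref{thm4}, choose $b$ so that $\|\bv_{s,\bsig}\|\ge b$ whenever $s\ne0$ and $|\bsig|<m_*$. By compactness of $[0,1]^j$ for $j<m_*$, this $b>0$ can be chosen independently of $T$ and of the times.

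\medskip\noindent\emph{Step 1: base laws.}
Under the base law, all errors and all coordinates of the item factors are independent with density $f_0$. We use two choices.
\begin{itemize}
\item[(B)] For $\bbM$, $f_0$ is the standard normal density convolved with the density proportional to $\{\sin(10x)/x\}^4$. It is even, positive and bounded by $0.4$. Its variance is $1+3/400$, and its characteristic function vanishes outside $[-40,40]$.
\item[(N)] For $\bbM_\delta$, $f_0$ is the standard normal density.
\end{itemize}
Let $\Gamma_\by(\bzeta)=E_0(e^{\ii\bp^\top\bzeta}\mid\by)$ be the posterior characteristic function under the base law. The posterior density is proportional to $\prod_jf_0(p_j)\prod_lf_0(y_l-\bp^\top\bz_l)$. In case (B), this gives $\Gamma_\by(\bzeta)=0$ for $\|\bzeta\|>40(\sqrt r+\sum_l\|\bz_l\|)$. In case (N), the posterior is normal with precision $\mathbf{I}+\sum_l\bz_l\bz_l^\top$, so that $|\Gamma_\by(\bzeta)|\le\exp(-c\|\bzeta\|^2/T)$.

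With $C_0$ large and then $c_0$ small, set
$$
(\omega,\eta,a)=
\begin{cases}
(C_0,\ 0,\ c_0)&\text{in case (B)},\\
(C_0\sqrt{T\log n},\ n^{-4},\ c_0/\omega^{2})&\text{in case (N)},
\end{cases}
\qquad \rho=a\,n^{-1/(2k)}.
$$
Then $|\Gamma_\by(\bzeta)|\le\eta$ for $\|\bzeta\|\ge b\omega$, both for an old record and for the single observation $y_*$. The base characteristic functions of $\varepsilon_*$ and $\bp_*^\top\bz_0$ at $\omega$ also have modulus at most $\eta$. The product $Ta$ can be made as small as we wish through $c_0$. In case (N), $C_0$ and $c_0$ depend on $T$ only through $b$ and the bound on the design vectors.

\medskip\noindent\emph{Step 2: perturbations.}
Let $Q_0$ be the base distribution function of $y_*$. Define $x_0$ by $Q_0(x_0)=\gamma$, and put $\theta=\pi/2-\omega x_0$. Let $G_a$ and $F_\rho$ have densities proportional to
$$
\{1+2a\cos(\omega\bp^\top\bz_0+\theta)\}\prod_jf_0(p_j)
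\quad\text{and}\quad
\{1+2\rho\cos(\omega x)\}f_0(x).
$$
We compare $(G_a,F_\rho)$ with $(G_{a'},F_{\rho'})$, where
$$
(a',\rho')=(0,\rho)\ \text{ for Theorems \ref{thm1}, \ref{thm3}, \ref{thm4}},\qquad
(a',\rho')=(2^{-m}a,\,2\rho)\ \text{ for Theorem \ref{thm2}}.
$$
The first comparison keeps the error law fixed. In both, $a'\rho'\le a\rho/4$. All error laws are symmetric, and for small $c_0$ all pairs lie in $\bbM$. In case (N), the log density ratios and their first two derivatives are $O(a\omega^2)=O(c_0)$, so the pairs lie in $\bbM_\delta$.

\medskip\noindent\emph{Step 3: the records are hard to distinguish.}
The likelihood ratio of one record to its base law is the base conditional expectation, given $\by$, of the product of the perturbing factors. Expanding the cosines and substituting $\varepsilon_l=y_l-\bp^\top\bz_l$ gives
\begin{equation}\label{lr}
\Lambda_{a,\rho}(\by)=\frac1{Z_{a,\rho}}\sum_{s,\bsig}a^{|s|}\rho^{|\bsig|}\,
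e^{\ii(s\theta+\omega\bsig^\top\by)}\,\Gamma_\by(\omega\bv_{s,\bsig}),
\end{equation}
where $0^0=1$. Because $Ta$ is small, the normalizing constant is $Z_{a,\rho}=1+O(\eta)$, and $1/2\le\Lambda_{a,\rho}\le2$. Furthermore,
$$
\sum_{\bsig}(2\rho)^{|\bsig|}=(1+4\rho)^T\le2,\qquad
\sum_{|\bsig|\ge k}(2\rho)^{|\bsig|}\le\sum_{j\ge k}(4T\rho)^j\le 8Ta\,n^{-1/2},
$$
the last two sums being empty if $k=\infty$. The same statements hold for $(a',\rho')$.

Consider the terms of (\ref{lr}) with $|\bsig|<k$. In the first comparison, those with $s=0$ agree in the two models, and those with $s\neq0$ have $|\Gamma_\by|\le\eta$. In the second comparison, every such term with $\bv_{s,\bsig}\ne\mathbf{0}$ has $|\Gamma_\by|\le\eta$. By the definition of $\ell$, the remaining ones are the constant term and terms with $|s|=1$ and $|\bsig|=m$. These agree because $a\rho^m=a'\rho'^m$. In either comparison,
$$
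\sup_\by|\Lambda_{a,\rho}(\by)-\Lambda_{a',\rho'}(\by)|\le C(Ta\,n^{-1/2}+\eta).
$$
For small $c_0$ and large $n$, the $\chi^2$ divergence per item is therefore at most $1/(4n)$. The divergence between the two laws of all records is at most $e^{1/4}-1$, and their total variation distance is at most $1/2$.

\medskip\noindent\emph{Step 4: no bound is calibrated for both models.}
Apply (\ref{lr}) to the one-point design $\bz_1=\bz_0$. The vector $\bv_{s,\sigma}$ vanishes when $s=\sigma$ and otherwise has norm at least $b$. The density of $y_*$ is thus
$$
Q_0'(x)\{1+2a\rho\cos(\omega x+\theta)+O(\eta)\}.
$$
The density $Q_0'$ is a convolution with a normal density. It is therefore positive and smooth, and its derivatives are integrable and vanish at infinity. Two integrations by parts give, uniformly in $x$,
\begin{equation}\label{cdf}
Q_{a,\rho}(x)=Q_0(x)+\frac{2a\rho}{\omega}\Big[Q_0'(x)\cos\{\omega(x-x_0)\}+O(1/\omega)\Big]+O(\eta),
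\end{equation}
and likewise for $(a',\rho')$. Since $T\le n$, we have $\eta=o(a\rho/\omega)$.

If $|x-x_0|\le1/\omega$, then (\ref{cdf}) shows that $Q_{a,\rho}(x)-Q_{a',\rho'}(x)\ge ca\rho/\omega$. If $|x-x_0|>1/\omega$, then $|Q_0(x)-\gamma|\ge c/\omega$, while $|Q_{a,\rho}(x)-Q_0(x)|\le Ca\rho/\omega$. For small $c_0$, it follows that
$$
|Q_{a,\rho}(x)-\gamma|+|Q_{a',\rho'}(x)-\gamma|\ge ca\rho/\omega\quad\text{for every }x.
$$
Put $x=\hat u$ and integrate against the minimum of the two data densities. By Step 3, the risk under one of the models is at least $ca\rho/(4\omega)$. This has order $n^{-1/(2k)}$ in case (B) and $n^{-1/(2k)}(T\log n)^{-5/2}$ in case (N). \qed

\subsection*{S2. Upper bounds in Theorems \ref{thm1} and \ref{thm2}}

The upper bound in (\ref{index}) is trivial for an infinite index, so we consider finite indices.

\begin{lemma}\label{inv}
The bound of Section 3.3 satisfies
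$$
E|Q(\hat u)-\gamma|\le\int_{1/n}^nE|\hat\psi(\omega)-\psi(\omega)|\,\frac{d\omega}\omega+\frac{C\log n}{n}.
$$
\end{lemma}

\noindent\emph{Proof.}
Let $V$ be independent of $y_*$ with characteristic function $(1-|\omega|)_+$. Its density is at most $2/(\pi x^2)$. By Fourier inversion, replacing $\hat\psi$ by $\psi$ in the formula for $\hat Q$ gives the distribution function of $y_*+V/n$. Since $Q$ is 1-Lipschitz, this differs from $Q$ by at most $E\min(1,|V|/n)\le C(\log n)/n$. The frequencies below $1/n$ contribute at most $C/n$, because $|\psi(\omega)-1|\le\omega E|y_*|$. Finally, $Q$ takes the value $\gamma$, so that $|Q(\hat u)-\gamma|\le2\|\hat Q-Q\|_\infty+1/n$. \qed

For (\ref{known}), write $S=\sum_i|w_i|^2$ and let $\chi$ be the characteristic function of $\bp_*^\top\bz_0$, so that $\psi=\chi\varphi$. Given the designs and weights, the variables $e^{\ii\omega X_i}$ of the retained items are independent with means $\chi w_i$. Thus $\hat\psi$ has conditional bias $-\psi/(1+S)$ and conditional variance at most $|\varphi|^2S/(1+S)^2$. Consequently,
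\begin{equation}\label{mse}
E|\hat\psi-\psi|^2\le|\varphi|^2E(1+S)^{-1}.
\end{equation}
For a shared design, $S=n|\varphi|^{2m}$. As $1+S\ge S^{1/m}$, the right side is at most $n^{-1/m}$. Lemma \ref{inv} completes the proof of Theorem \ref{thm1}.

For Theorem \ref{thm2} with $m=1$, the empirical characteristic function has error at most $n^{-1/2}$ in mean. Otherwise we use the following stability bound, with $k=\max(m,\ell)$.

\begin{lemma}\label{holder}
Let $|\psi_j|\le\varrho_j\le1$ for $j=1,2$, and suppose that $|\psi_1\varrho_1^{m-1}-\psi_2\varrho_2^{m-1}|\le\Delta$. Assume also that either
\begin{itemize}
\item[(i)] $|\varrho_1^\ell-\varrho_2^\ell|\le\Delta$, or
\item[(ii)] $\ell>m$ and $|\psi_1\varrho_1^{\ell-1}-\psi_2\varrho_2^{\ell-1}|\le\Delta$.
\end{itemize}
Then $|\psi_1-\psi_2|\le(2m+1)\Delta^{1/k}$.
\end{lemma}

\noindent\emph{Proof.}
Assume that $\varrho_1\ge\varrho_2$. We may take $\varrho_1>\Delta^{1/k}$, since otherwise the claim is immediate. Put $u=\varrho_2/\varrho_1$ and $x=|\psi_2|(1-u)$. Then
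$$
|\psi_1-\psi_2|\le\Delta\varrho_1^{1-m}+|\psi_2|(1-u^{m-1})\le\Delta^{1/k}+mx.
$$
Under (i), $x\le\varrho_1(1-u^\ell)\le\Delta\varrho_1^{1-\ell}\le\Delta^{1/k}$. Under (ii), $k=\ell$, and both $\psi_2u^{m-1}$ and $\psi_2u^{\ell-1}$ are within $\Delta\varrho_1^{1-\ell}$ of $\psi_1$. Hence $xu^{m-1}\le2\Delta\varrho_1^{1-\ell}$. Since $x\le\varrho_1u$, we obtain $x^m\le2\Delta\varrho_1^{m-\ell}\le2\Delta^{m/\ell}$. \qed

Let $\Delta$ be twice the larger error of the two empirical characteristic functions, so that $E\Delta\le4n^{-1/2}$. The fitted and true pairs satisfy the hypotheses of Lemma \ref{holder}. Jensen's inequality gives $E|\hat\psi-\psi|\le Cn^{-1/(2k)}$ at every frequency, and Lemma \ref{inv} proves Theorem \ref{thm2}. \qed

\subsection*{S3. Upper bound in Theorem \ref{thm3}}

Write $k=m_*=2P-1\ge3$. An affine change of time preserves identities of the form (\ref{real}). As there is no jump at $t_0$, an identity with $k$ terms exists for some $t_0'>t_0$. Contracting about $1/2$ gives one for $t_0$, with signs $\bsig$ and nodes $\bs\in(0,1)^k$. Exactly $P$ of the signs are positive. At least $\kappa+1$ nodes are distinct, for otherwise a polynomial of degree at most $\kappa$ would vanish at all nodes but not at $t_0$.

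\medskip\noindent\emph{Step 1: random weights.}
Let $\bbH=\{\bxi\in\bbR^k:\sum_l\xi_l=1\}$ and
$$
\bbV=\Big\{(\bt,\bxi)\in(0,1)^k\times\bbH:\ \sum_l\xi_lt_l^j=t_0^j,\ \ j=1,\ldots,\kappa\Big\}.
$$
At $(\bs,\bsig)$, the derivative of these equations in $\bt$ has rank $\kappa$, and so does the derivative in $\bxi$ along $\bbH$. Both facts follow from Vandermonde determinants. Near this point, $\bbV$ is therefore a manifold whose two projections are submersions.

Choose a probability measure $\nu$ on this part of $\bbV$ with a smooth, compactly supported density that is positive at $(\bs,\bsig)$. Its two marginals have bounded continuous densities, positive at $\bs$ and $\bsig$ respectively. Let $\bt_i$ consist of the first $k$ times of item $i$ in a random ordering. If the first marginal density is positive at $\bt_i$, draw $\bxi_i$ from $\nu(\cdot\mid\bt_i)$ and give the other observations weight zero. Otherwise discard the item.

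The design density is bounded below, so the joint law of $(\bt_i,\bxi_i)$ on the event of retention dominates $c\nu$. Hence, for some $0<\beta\le1$,
\begin{equation}\label{info}
I(\omega):=E|w_i(\omega)|^2\ge c\int_{\bxi\in\bbH,\ \|\bxi-\bsig\|_\infty\le\beta}\ \prod_l|\varphi(\omega\xi_l)|^2\,d\bxi .
\end{equation}
Since $|w_i|\le1$, we have $\mathrm{var}(S)\le ES=nI$, and Chebyshev's inequality gives $\Pr(S\le nI/2)\le4/(nI)$. By (\ref{mse}),
\begin{equation}\label{pointwise}
E|\hat\psi(\omega)-\psi(\omega)|\le C|\varphi(\omega)|\min[1,\{nI(\omega)\}^{-1/2}].
\end{equation}

\medskip\noindent\emph{Step 2: averaging over frequencies.}
The inequality $I\ge c|\varphi|^{2k}$ need not hold at each frequency. We replace it by the Cauchy--Schwarz bound for additive energy \citep[see][]{TaoVu2006}. Fix $W>0$, let $J=[1,1+\beta]$, and put
$$
f(u)=|\varphi(Wu)|^2\,1_J(u),\qquad \check f(u)=f(-u),\qquad \Theta=f^{*P}*\check f^{*(P-1)},
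$$
where $*$ denotes convolution. For $u\in J$, substitute $\xi_l=\sigma_lu_l/u$ in (\ref{info}), with $u_l\in J$ and $\sum_l\sigma_lu_l=u$. These points satisfy $\|\bxi-\bsig\|_\infty\le\beta$, and $|\varphi|$ is even. It follows that $I(Wu)\ge c\,\Theta(u)$, with $c$ independent of $W$ and $F$.

For $\tau>0$, let $f_\tau=f\,1\{\Theta\le\tau\}$. The function $f_\tau^{*P}$ is supported in an interval of length $P\beta$. Therefore
$$
\tau\int f_\tau\ \ge\ \int f_\tau\Theta\ \ge\ \int f_\tau\cdot\big(f_\tau^{*P}*\check f_\tau^{*(P-1)}\big)
=\int\big(f_\tau^{*P}\big)^2\ \ge\ \frac1{P\beta}\Big(\int f_\tau\Big)^{2P}.
$$
Thus $\int f_\tau\le C\tau^{1/k}$, and so $\int\sqrt{f_\tau}\le C\tau^{1/(2k)}$. Splitting at the levels $\tau=4^j/n$ gives
$$
\int_J\sqrt f\,\min\{1,(n\Theta)^{-1/2}\}\le C\sum_{j\ge0}2^{-j}(4^j/n)^{1/(2k)}\le Cn^{-1/(2k)},
$$
because $k>1$. By (\ref{pointwise}), each window $[W,(1+\beta)W]$ contributes at most $Cn^{-1/(2k)}$ to the integral in Lemma \ref{inv}. The range $[1/n,n]$ is covered by $O(\log n)$ windows. \qed

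\subsection*{S4. Proposition \ref{prop} and the examples}

\noindent\emph{Proof of Proposition \ref{prop}.}
Contraction about $1/2$ proves monotonicity. Taking $f=1$ in (\ref{real}) shows that $k=2P-1$, with $P$ positive signs. The positive nodes form one multiset of size $P$, and the negative nodes together with $t_0$ form another. They differ, since $t_0>1$, but their first $\kappa$ power sums agree. Newton's identities force $P\ge\kappa+1$. Taking $f(t)=\mathcal{T}_\kappa(2t-1)$ gives the other lower bound.

For the upper bound, we may take $\bz(t)=(1,t,\ldots,t^\kappa)^\top$. As in \cite{Hoel1964}, interpolate at the $\kappa+1$ extremal points $s_l$ of $\mathcal{T}_\kappa(2t-1)$ in $[0,1]$. This gives $\bz(t_0)=\sum_lc_l\bz(s_l)$ with $\sum_lc_l=1$. The $c_l$ alternate in sign, so that $\sum_l|c_l|=\mathcal{T}_\kappa(2t_0-1)$. Round each $c_l$ up or down to an integer while keeping the sum equal to one. The rounded expression has at most $\mathcal{T}_\kappa(2t_0-1)+\kappa+1$ signed terms. The remainder has first coordinate zero and norm bounded in terms of $\kappa$.

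Fix distinct $u_1^0,\ldots,u_\kappa^0\in(0,1)$. By the inverse function theorem, the sums $\sum_l\{\bz(u_l)-\bz(u_l^0)\}$ cover a neighborhood of the origin among vectors with first coordinate zero. The remainder is therefore $N_\kappa$ times one such sum, for an integer $N_\kappa$ depending only on $\kappa$. This adds $2\kappa N_\kappa$ terms.

Finally, the polynomials $\mathcal{T}_{\kappa+1}\pm1/2$ have disjoint sets of $\kappa+1$ real zeros. They differ by a constant, so the first $\kappa$ power sums of their zeros agree. Map the smallest of all these zeros to 0 and the second largest to 1. This gives (\ref{real}) with $2\kappa+1$ terms for some $t_0>1$, and monotonicity completes the proof. \qed

When $\kappa=1$, the sums with $P$ positive and $P-1$ negative nodes fill the interval $[1-P,P]$. This gives the formula $m_*=2\lceil t_0\rceil-1$.

\medskip\noindent\emph{Proof of Corollary \ref{cor1} and Table \ref{tab}.}
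On the integer grid, a null relation, or a representation together with $t_0$, is a pair of disjoint sets of equal size with equal power sums up to degree $\kappa$. Hence $m\ge2P_\kappa-1$ and $\ell\ge2P_\kappa$. Dilate a minimal pair by $H$ and translate its largest element to $T+H$. The other elements then lie in $\{1,\ldots,T\}$, so that $m=2P_\kappa-1$. A translate of the original pair also fits in $\{1,\ldots,T\}$, so that $\ell=2P_\kappa$. Apply Theorems \ref{thm1} and \ref{thm2}.

For quadratic trends, such a pair needs at least six points. It cannot consist of $1,\ldots,6$, whose sum is odd. Thus $m=\infty$ for $T\le5$. For $T=6$, (\ref{seven}) gives $m=5$. There is no null relation, and a longer representation would need seven observations, so that $\ell=\infty$. The case $T\ge7$ is Corollary \ref{cor1} with $D_2=6$. \qed

\noindent\emph{Proof of Corollary \ref{cor2}.}
There are at most $3^T$ vectors $\sum_l\sigma_l\bz_l$, including zero. A nonconstant analytic function takes each value finitely often on a compact interval. Hence $\bz_0\ne\mathbf{0}$ and $m=\infty$ at all but finitely many forecast times. Apply Theorem \ref{thm1} and $R_n\ge R_n^\circ$. \qed

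\end{document}
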